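# Sharp conditions for root-n off-policy evaluation with high dimensional reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of a high dimensional reward can only be learned slowly in the Wasserstein distance. We ask when the law of the discounted return can nevertheless be learned at the rate $n^{-1/2}$. For Banach-valued rewards dominated by a Gaussian series with coefficients of order $q^j$, we find a sharp threshold at the discount factor $\gamma_c=\sqrt{2q^4/(1+q^4)}$. Above it, the plug-in estimator has the root-$n$ rate uniformly over policies. Below it, no estimator has this rate, and we determine the exact exponent of the plug-in estimator. In $\mathbb R^d$ with $d\ge3$, we characterize the bounded reward laws that guarantee the root-$n$ rate at every discount factor: they give no mass to flats of codimension three and are not concentrated on a flat of codimension two. The proof also shows that a geometric series with bounded, nonatomic i.i.d. real coefficients always has correlation dimension one.

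## 1 Introduction

Distributional reinforcement learning evaluates a decision rule through the whole law of its return [2]. In medical applications a single reward may be a long vector, a curve or an image. Lee and Kosorok [1] developed a theory for such rewards. They proved that the distributional Bellman operator contracts the Wasserstein distance $W_1$ on a separable Banach space, and that returns can be approximated with finitely many coordinates, for example through a Karhunen–Loève expansion. Their algorithm estimates a model from observed transitions and evaluates each candidate policy in that model.

Contraction bounds the error of such a procedure by the error in the reward laws, and this bound is discouraging. An empirical measure of $n$ points converges at the rate $n^{-1/d}$ on a cube in $\mathbb R^d$, $d\ge3$ [9], and more slowly than every power of $n$ for infinite-dimensional Gaussian laws (see [10]). The simulations in [1] use the weaker max-sliced distance. The linear comparison quoted in [1, Theorem 4.7] cannot close the gap: it fails for $d\geq3$, because the same empirical measures on the cube converge at the rate $n^{-1/2}$ in the max-sliced distance.

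A return, however, is a first reward convolved with all later rewards, and the later rewards blur the sampling error in the first. Can this blurring compensate for infinitely many coordinates? In finite dimension, which reward laws provide enough of it however short the horizon is? We answer both questions.

For scalar rewards, root-$n$ rates are well understood [3, 4]. For vector rewards, existing guarantees concern likelihood-based model classes [5], kernel or sliced distances [6, 7], or comparisons with $W_1$ under Sobolev regularity [8]. We know of no earlier nonparametric polynomial rate in $W_1$ for infinite-dimensional returns, nor of a necessary and sufficient condition in finite dimension.

That convolution speeds up estimation is known for sums of variables with densities [11] and for Gaussian smoothing in a fixed dimension [12]. Closest to our Banach space result is the exact soft-covering exponent of Yagli and Cuff [13], proved for finite alphabets in total variation. Our exponent comes from a Gaussian analogue of their formula.

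The Euclidean result requires a new estimate for self-similar measures. The $L^q$-dimension theorems of [14, 15] assume finitely many maps and a separation condition, and the recent formula [16] gives the Hausdorff dimension for finitely many maps on the line. We treat a continuous, possibly zero-dimensional, law of translations with no separation condition. The argument combines the magnification of measures developed by Furstenberg and by Hochman and Shmerkin [17] with a comparison of phases in the spirit of Dyatlov and Jin [18].

Section 2 fixes the model and notation. Section 3 states the main theorems and their consequence for policy search. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2 Setting

Consider a Markov decision process with finite state and action spaces $\mathbb S$ and $\mathbb A$, discount factor $\gamma\in(0,1)$, and rewards in a separable Banach space $\mathbb B$. A *transition* is a triple $e=(s,a,s')$ with $p_e=P(s'\mid s,a)>0$. Its reward has law $\mu_e$, with finite first moment, and rewards are independent given the transitions. Let $\mathcal M$ be the finite set of laws $\mu_e$ that can occur at a time $t\ge1$.

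A policy $\pi$ may be randomized and may depend on past states and actions, but not on past rewards. We write $\eta^\pi_s$ for the law of the return $\sum_{t\ge0}\gamma^tR_t$ from state $s$.

For a signed measure $g$ with total mass zero and finite first moment, put
$$\|g\|_*=\sup\Big\{\int F\,dg:\ F\text{ is 1-Lipschitz}\Big\},$$
so that $W_1(\mu,\nu)=\|\mu-\nu\|_*$. Convolution with a probability measure does not increase this norm. We write $\gamma_\#\eta$ for the image of $\eta$ under $z\mapsto\gamma z$. A *flat* is an affine subspace, and $\hat\mu(\xi)=\int e^{i\xi\cdot x}\mu(dx)$. Positive constants $c,C$ may change from line to line and never depend on $n$.

Our lower bounds use two models with a single action. In the *one-state model*, every reward has law $\mu$, and the return law is denoted $\eta_\mu$. In the *two-state model*, the first reward has law $\nu$ and all later rewards have law $\mu$, so that $\mathcal M=\{\mu\}$.

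## 3 Method

### 3.1 Estimation of the value distribution

For each $(s,a)$ we observe $n$ independent copies $(S_i',R_i)$ of the next state and reward. The *empirical model* replaces their joint law by its empirical measure. The *plug-in estimator* $\eta^\pi_{n,s}$ is the return law in that model. It involves no smoothing or truncation and uses none of the assumptions below. We study
$$\Delta_n=\sup_{\pi}\max_{s}W_1(\eta^\pi_{n,s},\eta^\pi_s).$$

We begin with infinite-dimensional rewards.

**Assumption 1.** There are $q\in(0,1)$, vectors $v_j\in\mathbb B$ and functionals $\ell_j\in\mathbb B^*$ with
$$\ell_i(v_j)=1\{i=j\},\qquad \|v_j\|^{1/j}\to q,\qquad\|\ell_j\|^{1/j}\to1/q.$$
Let $G$ be the law of $\sum_jU_jv_j$, with $U_j$ independent standard normal. There is $L<\infty$ such that each $\mu_e$ has a translate bounded above by $LG$.

Up to translation, each reward thus has a bounded density with respect to $G$. The density may be discontinuous and may depend on all coordinates. Define
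$$A(b)=\Big(1+\frac{1-\gamma^2}{\gamma^2(1-b)}\Big)^{b/2},\qquad \beta=\max\{b\in[0,\tfrac12]:qA(b)\le1\},\qquad \gamma_c=\sqrt{\frac{2q^4}{1+q^4}}.$$
The function $A$ is continuous and strictly increasing, with $A(0)=1$. Hence $\beta>0$, and $\beta=1/2$ exactly when $\gamma\ge\gamma_c$. The next theorem is proved in Section 4.2.

**Theorem 3.1.** *Under Assumption 1, the following hold.*

*(a) $E\Delta_n\le n^{-\beta+o(1)}$, and $E\Delta_n\le Cn^{-1/2}$ if $\gamma>\gamma_c$. These bounds are uniform over models with the same $\mathbb S,\mathbb A,\gamma,G,L$ and a common bound on the translations.*

*(b) In the one-state model with $\mu=G$, we have $E\Delta_n=n^{-\beta+o(1)}$.*

*(c) If $\gamma<\gamma_c$, then in the one-state model*
$$\sqrt n\,\inf_{\tilde\eta_n}\sup_{\mu\le2G}E\,W_1(\tilde\eta_n,\eta_\mu)\to\infty,$$
*where the infimum is over all estimators, including those that know $G$.*

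**Example 1.** Take a Karhunen–Loève expansion as in [1, Example 2], with $v_j=2^{-j}\psi_j$ and orthonormal $\psi_j$. Then $\gamma_c=\sqrt{2/17}\approx0.343$, and above this value the plug-in error for $\mu=G$ is $O(n^{-1/2})$. By contrast, every measure with $n$ atoms is at distance at least $c_jn^{-1/j}$ from both $G$ and $\eta_G$, for every $j$, since their $j$-dimensional marginals have bounded densities. Even the empirical measure of $n$ complete returns therefore has no polynomial rate.

In a Euclidean space, no reference measure is needed.

**Assumption 2.** $\mathbb B=\mathbb R^d$ with $d\ge3$, and all rewards are bounded. Every $\mu\in\mathcal M$ is *spread*, meaning that $\mu(F)=0$ for each flat $F$ of codimension three and $\mu(F)<1$ for each flat $F$ of codimension two.

The following characterization is proved in Sections 4.3 and 4.4.

**Theorem 3.2.** *(a) Under Assumption 2, for every $\gamma\in(0,1)$,*
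$$E\Delta_n\le Cn^{-1/2}.$$
*Here $C$ depends only on $\gamma,\mathcal M,|\mathbb S|,|\mathbb A|$ and the bound on the rewards.*

*(b) Let $\mu$ be a compactly supported law on $\mathbb R^d$, $d\ge3$, that is not spread. For all sufficiently small $\gamma$, the return law $\eta$ of the two-state model satisfies*
$$\sqrt n\,\inf_{\tilde\eta_n}\sup_\nu E\,W_1(\tilde\eta_n,\eta)\to\infty.$$
*Here $\nu$ ranges over laws on the unit ball, and the estimator may know $\mu$.*

Thus the two-state model has minimax risk $O(n^{-1/2})$ for every discount factor if and only if $\mu$ is spread.

**Example 2.** Any product of $d$ nonatomic laws on $[0,1]$ is spread. So is any nonatomic law on the curve $\{(x,x^2,\dots,x^d):0\le x\le1\}$, even one of Hausdorff dimension zero. Later rewards of this kind suffice for the root-$n$ rate after an arbitrary bounded first reward, however small $\gamma$ is.

### 3.2 Policy search based on the empirical model

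Let $\Pi$ be any class of policies, and let the utility $\phi$ be 1-Lipschitz for $W_1$. Following [1, Algorithm 2], choose $\pi_n\in\Pi$ to maximize $\phi(\eta^\pi_{n,s})$ to within $1/n$. Then
$$\sup_{\pi\in\Pi}\phi(\eta^\pi_s)-\phi(\eta^{\pi_n}_s)\le2\Delta_n+1/n.$$
The upper bounds above therefore control the regret for all such utilities and policy classes from one dataset.

## 4 Theory

### 4.1 Reduction to One Bellman Step

The first lemma is the usual residual bound that accompanies contraction; compare [1, Theorem 4.3] and [3]. For $e=(s,a,s')$, use the sample at $(s,a)$ to define
$$g_e=\frac1n\sum_{i=1}^n1\{S_i'=s'\}(\delta_{R_i}-\mu_e).$$
Let $\mathcal K$ be the set of laws of $\sum_{t\ge1}\gamma^tX_t$, where the $X_t$ are independent with laws in $\mathcal M$.

**Lemma 4.1.** *We have*
$$(1-\gamma)E\Delta_n\le\sum_eE\sup_{\kappa\in\mathcal K}\|g_e*\kappa\|_*+Cn^{-1/2},\tag{1}$$
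*where $C$ depends only on $\gamma,|\mathbb S|,|\mathbb A|$ and a bound on the first moments of the rewards. In the one-state model,*
$$(1-\gamma)W_1(\eta_\nu,\eta_\mu)\le\|(\nu-\mu)*\gamma_\#\eta_\mu\|_*\le(1+\gamma)W_1(\eta_\nu,\eta_\mu).\tag{2}$$

*Proof.* Let $\nu_e=n^{-1}\sum_i1\{S_i'=s'\}\delta_{R_i}$, with total mass $p_{n,e}$, and let $\pi^e$ be the continuation of $\pi$ after $e$. Conditioning on the first transition writes $\eta^\pi_{n,s}-\eta^\pi_s$ as an average over $a$ of
$$\sum_{s'}\Big[\nu_e*\gamma_\#(\eta^{\pi^e}_{n,s'}-\eta^{\pi^e}_{s'})+g_e*\gamma_\#\eta^{\pi^e}_{s'}+(p_{n,e}-p_e)\,\mu_e*\gamma_\#\eta^{\pi^e}_{s'}\Big].$$
The first terms contribute at most $\gamma\Delta_n$, and $\Delta_n$ is finite. In the second terms, $\gamma_\#\eta^{\pi^e}_{s'}$ is a mixture of members of $\mathcal K$. Testing against functions with $F(0)=0$ bounds the third terms by $C\sum_e|p_{n,e}-p_e|$. This gives (1).

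For (2), write $\eta_\nu-\eta_\mu=\nu*\gamma_\#(\eta_\nu-\eta_\mu)+(\nu-\mu)*\gamma_\#\eta_\mu$. The first term has norm at most $\gamma W_1(\eta_\nu,\eta_\mu)$. ∎

Both minimax bounds use a standard resampling argument.

**Lemma 4.2.** *Let $X_1,\dots,X_{2n},X_1',\dots,X_n'$ be i.i.d., and let $x\mapsto\Gamma_x$ be a Markov kernel. Put $\nu=(2n)^{-1}\sum_{i\le2n}\Gamma_{X_i}$, and obtain $\nu'$ by replacing $X_i$ with $X_i'$ for $i\le n$. For any class $\mathcal C$ of laws and any estimator $\tilde\eta$ of a target $\eta(\mu)$ from $n$ draws of $\mu$,*
$$2\sup_{\mu\in\mathcal C}E\,W_1(\tilde\eta,\eta(\mu))\ge E\big[W_1(\eta(\nu),\eta(\nu'))\,1\{\nu,\nu'\in\mathcal C\}\big].$$

*Proof.* Generate each observation from $\nu$ by choosing a uniform index $i$ and drawing from $\Gamma_{X_i}$. At least $n$ indices are unused. Resample $X_i$ at the first $n$ of these to form $\nu'$. The indices are independent of the $X_i$, so $(\nu,\nu')$ has the stated law. Moreover, $(\nu,\text{data})$ and $(\nu',\text{data})$ have the same law. The triangle inequality finishes the proof, also for randomized estimators. ∎

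### 4.2 Estimation Theory in Banach Space

We first collect three estimates on $\mathbb R^j$. Let $\varphi_\sigma$ be the $N(0,\sigma^2I)$ density, and let $U\sim N(0,I)$. For $b\in(0,\frac12]$, set
$$\alpha=\frac1{1-b},\qquad\omega^2=\alpha+\sigma^2,\qquad A_\sigma=(1+\alpha/\sigma^2)^{b/2}.$$
When $\sigma^2=\gamma^2/(1-\gamma^2)$, we have $A_\sigma=A(b)$. Completing the square gives
$$\big(E\varphi_\sigma(z-U)^\alpha\big)^{1/\alpha}=A_\sigma^j\varphi_\omega(z),\qquad \big(E|\partial_i\varphi_\sigma(z-U)|^\alpha\big)^{1/\alpha}\le C(1+|z_i|)A_\sigma^j\varphi_\omega(z),\tag{3}$$
with $C$ independent of $j$. For the second bound, note that under the density proportional to $\varphi_\sigma(z-r)^\alpha\varphi_1(r)$, the coordinate $r_i$ is normal with mean $\alpha z_i/\omega^2$ and variance $\sigma^2/\omega^2$.

For centered i.i.d. variables $Y_i$, the von Bahr–Esseen inequality [19] states that $E|\sum_{i\le n}Y_i|^\alpha\le2nE|Y_1|^\alpha$. Hence
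$$E\Big|\frac1n\sum_{i\le n}Y_i\Big|\le2n^{-b}(E|Y_1|^\alpha)^{1/\alpha}.\tag{4}$$

Finally, if $h\in W^{1,1}(\mathbb R^j)$ has integral zero and finite first moment, then
$$\|h\|_1^2\le4\|h\|_*\|\nabla h\|_1.\tag{5}$$
This is a familiar interpolation; compare [20]. If $|F|\le1$, then $F*\varphi_\epsilon$ is $\epsilon^{-1}$-Lipschitz, so $\|h*\varphi_\epsilon\|_1\le\|h\|_*/\epsilon$. Also $\|h-h*\varphi_\epsilon\|_1\le\epsilon\int E|\nabla h(z)\cdot U|\,dz\le\epsilon\|\nabla h\|_1$. Optimizing over $\epsilon$ gives (5). For random $h$, Cauchy–Schwarz gives the same inequality with each norm replaced by its expectation.

Write $\Lambda_j=(\ell_1,\dots,\ell_j):\mathbb B\to\mathbb R^j$. Assumption 1 gives $\|\Lambda_j\|\le q^{-j}e^{o(j)}$.

*Proof of Theorem 3.1(a).* Fix $b\in(0,\frac12]$ with $qA(b)<1$. It suffices to prove $E\Delta_n\le Cn^{-b}$. Choose $K$ so large that $qA_\sigma<1$ for $\sigma^2=\sum_{t=1}^K\gamma^{2t}$.

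Each member of $\mathcal K$ has the law $\kappa'$ of its first $K$ terms as a convolution factor, and there are at most $|\mathcal M|^K$ such laws. By (1), it is enough to bound $E\|h\|_*$ for $h=g_e*\kappa'$. This norm is unchanged by translating the reward laws, so assume they are all at most $LG$. Then the image of $\kappa'$ under $\Lambda_j$ has a density $k\le L^K\varphi_\sigma$.

The image of $h$ has a density $h_j$, and $h_j(z)$ is an average of $n$ independent copies of the centered variable
$$1\{S'=s'\}\Big(k(z-\Lambda_jR)-\int k(z-\Lambda_jr)\,\mu_e(dr)\Big).$$
By (3) and (4), $E|h_j(z)|\le Cn^{-b}A_\sigma^j\varphi_\omega(z)$, with $C$ independent of $j$.

Almost surely, $|h|$ is carried by points $x=\sum_i\ell_i(x)v_i$, and $\sum_i\|v_i\||\ell_i(x)|$ is $|h|$-integrable. Let $F$ be 1-Lipschitz with $F(0)=0$. Telescoping over the partial sums of $x$ gives $F(x)=\sum_jF_j(\Lambda_jx)$, where $|F_j(z)|\le\|v_j\||z_j|$. Therefore
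$$E\|h\|_*\le\sum_j\|v_j\|\int|z_j|\,E|h_j(z)|\,dz\le Cn^{-b}\sum_j\|v_j\|A_\sigma^j,$$
and the last series converges. ∎

*Proof of Theorem 3.1(b).* Testing against $\ell_1$ gives $E\Delta_n\ge cn^{-1/2}$. We may therefore assume $\beta<1/2$, so that $qA(\beta)=1$. Take $b=\beta$, $\sigma^2=\gamma^2/(1-\gamma^2)$ and $A=A(\beta)$. By (2), for every $j$,
$$2\|\Lambda_j\|\Delta_n\ge\|h_j\|_*,\qquad h_j(z)=\frac1n\sum_{i\le n}\big(\varphi_\sigma(z-\Lambda_jR_i)-E\varphi_\sigma(z-U)\big).\tag{6}$$
By (3) and (4), $E\|\nabla h_j\|_1\le CjA^jn^{-\beta}$. We now find a dimension $j$ in which $E\|h_j\|_1$ nearly attains this bound.

Put $w(r,z)=\big(\varphi_\sigma(z-r)/(A^j\varphi_\omega(z))\big)^\alpha$, so that $Ew(U,z)=1$. The probability law
$$\mathbb Q(dr,dz)=w(r,z)\varphi_1(r)\varphi_\omega(z)\,dr\,dz$$
is a product of $j$ copies of a bivariate normal law. Under $\mathbb Q$, the variable $\log w$ is a sum of $j$ i.i.d. integrable terms. Their mean $D$ is the relative entropy between two distinct laws, so $D>0$.

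Fix $\epsilon\in(0,D)$ and take $j=\lfloor\log n/(D+\epsilon)\rfloor$. Let $T_z=\{r:|\log w(r,z)-jD|\le j\epsilon\}$. By the law of large numbers, for large $n$ we have $\mathbb Q(T_z\mid z)\ge1/2$ on a set of $z$ of $\varphi_\omega$-probability at least $1/2$. For these $z$,
$$P(U\in T_z)\ge\tfrac12e^{-j(D+\epsilon)}\ge\frac1{2n}.$$
Let $Y_i=w(\Lambda_jR_i,z)^{1/\alpha}$, and let $Y_i'$ be independent copies. Since $EY_i\le1$, we have $P(Y_i'\le2)\ge1/2$. Thus $Y_i-Y_i'\ge e^{j(D-\epsilon)/\alpha}-2$ with probability at least $1/(4n)$. Symmetrization gives
$$E\Big|\sum_i(Y_i-EY_i)\Big|\ge\tfrac12E\Big|\sum_i(Y_i-Y_i')\Big|\ge\tfrac12E\max_i|Y_i-Y_i'|\ge c\,n^{1/\alpha-2\epsilon/D}.$$
The middle step is Jensen's inequality, conditional on the absolute values and on the sign of the largest term.

Since $h_j(z)=A^j\varphi_\omega(z)\,n^{-1}\sum_i(Y_i-EY_i)$, integration gives $E\|h_j\|_1\ge cA^jn^{-\beta-2\epsilon/D}$. Now (5) and (6) yield
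$$E\Delta_n\ge\frac{cA^j}{j\|\Lambda_j\|}\,n^{-\beta-4\epsilon/D}\ge n^{-\beta-4\epsilon/D-o(1)}.$$
Let $\epsilon\to0$ and combine with (a). ∎

*Proof of Theorem 3.1(c).* Take $b=1/2$, $\sigma^2=\gamma^2/(1-\gamma^2)$ and $A=A(1/2)$, so that $qA>1$. Fix $j$ and a finite partition of $\mathbb R^j$ into sets of positive measure, and pull it back to $\mathbb B$ by $\Lambda_j$. Apply Lemma 4.2 with $X_i\sim G$, with $\Gamma_x$ equal to $G$ conditioned on the cell of $x$, and with $\mathcal C=\{\mu\le2G\}$.

The laws $\nu,\nu'$ are determined by finitely many empirical cell frequencies. They lie in $\mathcal C$ except with exponentially small probability, and $W_1(\eta_\nu,\eta_{\nu'})$ is bounded. By (2),
$$2W_1(\eta_\nu,\eta_{\nu'})\ge\|(\nu'-\nu)*\gamma_\#\eta_G\|_*-|\nu'-\nu|(\mathbb B)\,W_1(\eta_\nu,\eta_G).$$
Both factors in the last term are $O(n^{-1/2})$ in $L^2$, the second by (2). That term therefore has expectation $O(1/n)$.

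Let $k(X,z)$ be the conditional expectation of $\varphi_\sigma(z-\Lambda_jX)$ given the cell of $X\sim G$. The image of $(\nu'-\nu)*\gamma_\#\eta_G$ under $\Lambda_j$ has density
$$h(z)=\frac1{2n}\sum_{i\le n}\big(k(X_i',z)-k(X_i,z)\big).$$
By (3), (4) and conditional Jensen, $E\|\nabla h\|_1\le CjA^jn^{-1/2}$, with $C$ independent of $j$ and of the partition. The scalar central limit theorem and Fatou's lemma give
$$\liminf_n\sqrt n\,E\|h\|_1\ge cS,\qquad S=\int\sqrt{\operatorname{Var}k(X,z)}\,dz,$$
with an absolute constant $c$. By (5), the minimax risk $r_n$ satisfies $\liminf_n\sqrt n\,r_n\ge cS^2/(jA^j\|\Lambda_j\|)$.

Refine the partitions so that they generate the Borel sets of $\mathbb R^j$. By martingale convergence, $S$ increases to
$$\int\sqrt{\operatorname{Var}\varphi_\sigma(z-U)}\,dz\ge\int\big(A^j\varphi_\omega(z)-E\varphi_\sigma(z-U)\big)dz=A^j-1.$$
Hence $\liminf_n\sqrt n\,r_n\ge c(A^j-1)^2/(jA^j\|\Lambda_j\|)$ for every $j$. The right side tends to infinity because $qA>1$. ∎

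### 4.3 Fourier Coefficients along Geometric Progressions

In this subsection, $\mathcal M$ is any finite family of compactly supported probability laws on $\mathbb R^d$, $d\ge1$. Put
$$m(\xi)=\max_{\mu\in\mathcal M}|\hat\mu(\xi)|,\qquad\chi=\log_2(1/\gamma),\qquad Q_N=[-2^N,2^N)^d,\qquad T=\lfloor N/\chi\rfloor.$$
For $\delta\in(0,1)$ and $\theta\in[0,1]$, let $\Xi_N(\delta,\theta)$ be the set of $\xi\in Q_N$ such that $m(\gamma^t\xi)<\delta$ for at most $\theta T$ of the times $t\in\{1,\dots,T\}$.

The function $m$ need not tend to zero at infinity. The following key result says that it can rarely stay large along a geometric progression.

**Theorem 4.3.** *Let $0\le k<d$ be an integer, and suppose that every $\mu\in\mathcal M$ vanishes on all flats of codimension $k+1$. For every $\gamma,\delta\in(0,1)$ and $\theta\in[0,1]$,*
$$\limsup_{N\to\infty}\frac1N\log_2\operatorname{vol}\Xi_N(\delta,\theta)\le k+d\theta.$$

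*Proof.* We magnify $\Xi_N=\Xi_N(\delta,\theta)$ at a random point and scale. The limiting measures span a random subspace $V$. We show that $E\dim V$ bounds the volume exponent, and that $\dim V\le k$ whenever a Fourier coefficient survives in the limit.

*Step 1: the limit.* The set $\Xi_N$ contains a neighborhood of zero. Let $\xi$ be uniform on it, and let $\tau$ be independent and uniform on $[0,N)$. Set
$$I=\lfloor\tau\rfloor,\qquad t=\lceil\tau/\chi\rceil,\qquad\zeta=\gamma^t\xi,\qquad\varsigma=2^I\gamma^t\in[\gamma/2,1].$$
The law of $t$ is within $o(1)$ of uniform on $\{1,\dots,T\}$ in total variation. Hence $P(m(\zeta)\ge\delta)\ge1-\theta-o(1)$.

Write $D_i(x)$ for the half-open dyadic cube of side $2^i$ containing $x$. For $j\ge0$, let $\Theta_j$ be the conditional law of $\xi$ given $I$ and $D_{I+j}(\xi)$, rescaled to the unit cube. For $\mu\in\mathcal M$ and $l\ge0$, define on cubes of positive mass
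$$f^\mu_l(x)=\frac1{\mu(D_{-l}(x))}\int_{D_{-l}(x)}e^{i\zeta\cdot z}\,\mu(dz).$$
Each $f_l^\mu$ is a finite vector of complex numbers of modulus at most one, and each $\Theta_j$ is a probability measure on $[0,1]^d$. The whole collection thus lies in a compact metrizable product space. Pass to a subsequence of $N$ that realizes the limsup and along which the collection converges in law. We use the same symbols for the limit.

For finite $N$, the laws of $\Theta_j$ and $\Theta_0$ differ by at most $j/N$ in total variation. The limiting $\Theta_j$ are therefore identically distributed. Each limiting sequence $(f_l^\mu)_l$ is a bounded martingale under $\mu$, so it converges $\mu$-almost everywhere and in $L^1(\mu)$ to some $f^\mu$. For finite $N$ we have $\int f_0^\mu d\mu=\hat\mu(\zeta)$, so the portmanteau theorem gives
$$P\Big(\max_\mu\Big|\int f^\mu d\mu\Big|\ge\delta\Big)\ge1-\theta.\tag{7}$$

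*Step 2: all scales have the same directions.* Let $\Sigma_j$ be the covariance matrix of $\Theta_j$, and let $V_j$ be its range. For finite $N$, the law of total covariance gives
$$E[\Sigma_j\mid I,D_{I+j+1}(\xi)]\preceq4\Sigma_{j+1}.$$
Consequently $E\operatorname{tr}\big(\epsilon(\epsilon+\Sigma_{j+1})^{-1}\Sigma_j\big)\le4d\epsilon$ for every $\epsilon>0$. This inequality passes to the limit in $N$.

The matrix $\epsilon(\epsilon+\Sigma_{j+1})^{-1}$ dominates the orthogonal projection onto $V_{j+1}^\perp$. Letting $\epsilon\to0$ shows that $V_j\subset V_{j+1}$ almost surely. Their dimensions have the same law, so all the $V_j$ equal one random subspace $V$.

*Step 3: dimension bounds volume.* For finite $N$, let $H_i$ be the entropy of $D_i(\xi)$ in bits. It is nonincreasing in $i$. Each unit cube has probability at most $1/\operatorname{vol}\Xi_N$, so $H_0\ge\log_2\operatorname{vol}\Xi_N$.

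Fix an integer $M\ge1$, and note that $H_{N-M}\le d(M+1)$. Let $\operatorname{Ent}_M$ denote entropy with respect to dyadic cubes of side $2^{-M}$. Telescoping gives
$$E\operatorname{Ent}_M(\Theta_0)=\frac1N\sum_{i=0}^{N-1}(H_{i-M}-H_i)\ge\frac MN\big(\log_2\operatorname{vol}\Xi_N-d(M+1)\big).$$
Suppose measures on $[0,1)^d$ converge weakly to a measure carried by an $r$-dimensional flat. At most $C_d2^{rM}$ of the cubes have closures meeting the flat, and the mass of the others tends to zero. The limsup of their entropies is therefore at most $rM+\log_2C_d$. Apply the Skorokhod representation and the reverse Fatou lemma, and then let $M\to\infty$. We obtain
$$\limsup_N\frac1N\log_2\operatorname{vol}\Xi_N\le E\dim V.\tag{8}$$

*Step 4: comparison of phases.* Fix $\mu$ and drop the superscript. Fix $j,l$ and points $x,x'$ in cubes of positive mass, and put $y=x-x'$. For finite $N$, let $\tilde\xi$ be a conditionally independent copy of $\xi$ given $\tau$ and $D_{I+j}(\xi)$. Define $\tilde f_l$ from $\tilde\xi$ in the same way as $f_l$ from $\xi$.

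The vector $v=\gamma^t(\tilde\xi-\xi)$ has length at most $\sqrt d\,2^j$. Thus $|\tilde f_l(x)-e^{iv\cdot x}f_l(x)|\le d2^{j-l}$, and likewise at $x'$. It follows that
$$|f_l(x)|\,|e^{iv\cdot y}-1|\le|f_l(x)-f_l(x')|+|\tilde f_l(x)-\tilde f_l(x')|+2d2^{j-l}.\tag{9}$$
Define the continuous function
$$\Psi(\Theta,w)=\min_{\gamma/2\le u\le1}\big(1-|\hat\Theta(uw)|\big).$$
Averaging over $\tilde\xi$ gives
$$E\big[|e^{iv\cdot y}-1|\mid\tau,\xi\big]\ge1-|\hat\Theta_j(\varsigma2^jy)|\ge\Psi(\Theta_j,2^jy).$$
Also $(\Theta_j,\tilde f_l)$ and $(\Theta_j,f_l)$ have the same law. Multiply (9) by $\psi(\Theta_j)$, with $\psi\ge0$ continuous, and take expectations. Let $N\to\infty$ and then $l\to\infty$. For $\mu\otimes\mu$-almost every $(x,x')$, and all $j$ and $\psi$,
$$E\big[\psi(\Theta_j)\Psi(\Theta_j,2^jy)|f(x)|\big]\le2E\big[\psi(\Theta_j)|f(x)-f(x')|\big].\tag{10}$$
This is an inequality between two finite measures on a compact metric space, so it extends to all Borel $\psi\ge0$.

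*Step 5: $f$ vanishes when $\dim V>k$.* Let $P_V$ be the orthogonal projection onto $V$, and suppose $|y|\le d^{-1/2}$. On the event $\Omega_y=\{\dim V>k,\ P_Vy\ne0\}$, there is a unique integer $J=J(V,y)\ge0$ with
$$\tfrac12<\sqrt d\,2^J|P_Vy|\le1.$$
Let $\lambda(\Theta)$ be the least positive eigenvalue of the covariance of $\Theta$. If $z,z'$ are independent with law $\Theta_J$, then $z-z'\in V$ and $|(z-z')\cdot2^Jy|\le1$. Using $1-|\hat\Theta|\ge\frac12(1-|\hat\Theta|^2)$ and $1-\cos u\ge u^2/3$ for $|u|\le1$, we get
$$\Psi(\Theta_J,2^Jy)\ge c_0\lambda(\Theta_J),\qquad c_0=\gamma^2/(48d).$$

By Step 2, $V$ is a function of each single $\Theta_j$. We may therefore take $\psi(\Theta_j)=1\{\Omega_y,\,J=j\}$ in (10) and sum over $j$:
$$c_0E\big[1_{\Omega_y}\lambda(\Theta_J)|f(x)|\big]\le2E|f(x)-f(x')|.$$
The pairs $(V,\Theta_j)$ all have the same law. Splitting according to $J$ thus gives
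$$P(\Omega_y,\lambda(\Theta_J)<\epsilon)=P(\Omega_y,\lambda(\Theta_0)<\epsilon)\le r(\epsilon),$$
where $r(\epsilon)=P(\dim V>k,\lambda(\Theta_0)<\epsilon)$ does not depend on $y$ and tends to zero with $\epsilon$. Hence
$$E\big[1_{\Omega_y}|f(x)|\big]\le r(\epsilon)+\frac2{c_0\epsilon}E|f(x)-f(x')|.\tag{11}$$

Now draw $x$ from $\mu$, and $x'$ from $\mu$ conditioned on $D_{-l}(x)$, with $2^l\ge d$. The law of this pair is symmetric and absolutely continuous with respect to $\mu\otimes\mu$. For each fixed $V$ with $\dim V>k$, the flat $x+V^\perp$ is $\mu$-null, so $P_Vy\ne0$ almost surely. Integrating (11) and using $f_l(x)=f_l(x')$ gives
$$E\big[1\{\dim V>k\}\|f\|_{L^1(\mu)}\big]\le r(\epsilon)+\frac4{c_0\epsilon}E\|f-f_l\|_{L^1(\mu)}.$$
Let $l\to\infty$ and then $\epsilon\to0$. Every $f^\mu$ vanishes almost surely on $\{\dim V>k\}$. By (7), this event has probability at most $\theta$. Thus $E\dim V\le k+d\theta$, and (8) completes the proof. ∎

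**Corollary 4.4.** *Let $\mu$ be a compactly supported law on $\mathbb R^d$ that vanishes on all flats of codimension $k+1$. For every $\gamma\in(0,1)$, the law $\eta_\mu$ has correlation dimension at least $d-k$. In particular, on the line it has correlation dimension one whenever $\mu$ has no atoms.*

*Proof.* We have
$$\int_{Q_N}|\hat\eta_\mu|^2\le\operatorname{vol}\Xi_N(\delta,\theta)+2^{d(N+1)}\delta^{2\theta T}.$$
Choosing first $\theta>0$ and then $\delta$ small shows that the integral is at most $2^{(k+o(1))N}$. The energy $\int|\hat\eta_\mu(\xi)|^2|\xi|^{u-d}d\xi$ is therefore finite for $0<u<d-k$. ∎

For $k=2$, Theorem 4.3 gives the exponent 2, whereas the root-$n$ rate needs an exponent strictly below 2. The remaining gain comes from a counting argument of Erdős–Kahane type [21].

**Lemma 4.5.** *If $d\ge2$ and no $\mu\in\mathcal M$ is concentrated on a flat of codimension two, then there are $\delta_0,\theta_0\in(0,1)$ with $\operatorname{vol}\Xi_N(\delta_0,\theta_0)\le C2^{3N/2}$.*

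*Proof.* Choose $r_0>0$ with $r_0\operatorname{diam}(\operatorname{supp}\mu)<2\pi$ for all $\mu\in\mathcal M$. For $|v|\le r_0$, the equality $|\hat\mu(v)|=1$ forces $v$ to be orthogonal to all differences of points in the support. Such vectors lie on one line through the origin.

If $|\hat\mu(\zeta)|$ and $|\hat\mu(\zeta')|$ are at least $\delta_0$, then $|\hat\mu(\zeta-\zeta')|\ge4\delta_0-3$. This follows from the triangle inequality and the identity
$$\min_{|z|=1}\|e^{i\zeta\cdot x}-z\|_{L^2(\mu)}^2=2(1-|\hat\mu(\zeta)|).$$
By compactness, for each integer $M$ we can therefore choose $\delta_0<1$ with the following property. In any set of diameter at most $r_0$, the part where $m\ge\delta_0$ lies within distance $r_0\gamma^M$ of a union of $|\mathcal M|$ lines. That part is covered by $C_0\gamma^{-M}$ sets of diameter at most $r_0\gamma^M$, and the whole set is covered by $C_0\gamma^{-dM}$ such sets. Here $C_0$ does not depend on $M$.

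Call $t$ bad for $\xi$ if $m(\gamma^t\xi)<\delta_0$. For $\xi\in\Xi_N(\delta_0,\theta_0)$ and $T\geq M$, some residue class modulo $M$ in $\{1,\dots,T\}$ contains at most $\theta_0T/M$ bad times. There are at most $M2^{T/M+1}$ choices of the class and its bad times. Fix one.

At the largest time $t$ of the class, cover $Q_N$ by $O_M(1)$ sets of diameter at most $r_0\gamma^{-t}$. Then descend through the class, refining the cover of the relevant $\xi$ from diameter $r_0\gamma^{-t}$ to $r_0\gamma^{-(t-M)}$. Each step multiplies the number of sets by at most $C_0\gamma^{-M}$, or by $C_0\gamma^{-dM}$ if $t$ is bad. The final sets have diameter at most $r_0$. Hence
$$\operatorname{vol}\Xi_N(\delta_0,\theta_0)\le C_M(2C_0)^{T/M}\gamma^{-(1+d\theta_0)T}.$$
Take $\theta_0=1/(4d)$ and $M$ with $(2C_0)^{1/M}\le\gamma^{-1/4}$, and use $\gamma^{-T}\le2^N$. ∎

### 4.4 Estimation Theory in Euclidean Space

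*Proof of Theorem 3.2(a).* Let $\Phi(\xi)=\prod_{t\ge1}m(\gamma^t\xi)$, so that $|\hat\kappa|\le\Phi$ for all $\kappa\in\mathcal K$. The measures $g_e*\kappa$ are supported in a fixed ball. After multiplication by a fixed cutoff, the 1-Lipschitz functions vanishing at zero form a bounded subset of $H^1(\mathbb R^d)$. Plancherel's theorem and Cauchy–Schwarz, together with $E|\hat g_e(\xi)|^2\le1/n$, give
$$E\sup_{\kappa\in\mathcal K}\|g_e*\kappa\|_*^2\le\frac Cn\int\frac{\Phi(\xi)^2}{1+|\xi|^2}\,d\xi.$$
By (1), it remains to show that this integral is finite.

Take $\delta_0,\theta_0$ from Lemma 4.5, and choose $c_1\in(0,1]$ with $\delta_0^{2\theta_0T}\le C2^{-c_1N}$. For any $\delta,\theta$,
$$\int_{Q_N}\Phi^2\le\operatorname{vol}\Xi_N(\delta_0,\theta_0)+\delta_0^{2\theta_0T}\operatorname{vol}\Xi_N(\delta,\theta)+2^{d(N+1)}\delta^{2\theta T}.$$
Set $\theta=c_1/(2d)$, and then choose $\delta$ so small that the last term is bounded. The first term is $O(2^{3N/2})$. By Theorem 4.3 with $k=2$, the second is $O(2^{(2-c_1/4)N})$. Since $|\xi|\ge2^{N-1}$ on $Q_N\setminus Q_{N-1}$, summing over these shells proves that the integral is finite. ∎

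*Proof of Theorem 3.2(b).* The target is $\nu*\kappa$, where $\kappa=\gamma_\#\eta_\mu$. Choose a flat that shows $\mu$ is not spread. Let $\bar\kappa$ be the orthogonal projection of $\kappa$ onto its normal space, and let $\rho$ be uniform on a cube in that space contained in the unit ball. Apply Lemma 4.2 with $X_i\sim\rho$ and $\Gamma_x=\delta_x$. The minimax risk $r_n$ satisfies
$$4r_n\ge E\|(\rho_n-\rho_n')*\bar\kappa\|_*,$$
where $\rho_n$ and $\rho_n'$ are the empirical measures of $X_1,\dots,X_n$ and $X_1',\dots,X_n'$.

Suppose first that the flat has codimension two and full mass. Then $\bar\kappa$ is a point mass. The theorem of Ajtai, Komlós and Tusnády [22] states that $EW_1(\rho_n,\rho_n')\ge c\sqrt{\log n/n}$ for the uniform law on a square. This proves the claim.

Suppose next that the flat has codimension three and mass $p>0$. Take $\gamma<p^3$, so that $u=\log p/\log\gamma\in[0,1/3)$. With probability $p^K$, the first $K$ rewards of the continuation lie on the flat. The remaining terms have size $O(\gamma^K)$. Hence there is a point $z_0$ with $\bar\kappa(B(z_0,r))\ge cr^u$ for $0<r\le1$.

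Consider the 1-Lipschitz function
$$F(z)=\big(2r-\min_{i\le n}|z-z_0-X_i|\big)_+.$$
Its integral against $\rho_n*\bar\kappa$ is at least $cr^{1+u}$. Given the $X_i$, its expected integral against $\rho_n'*\bar\kappa$ is at most $Cnr^4$, because $\rho*\bar\kappa$ has a bounded density on $\mathbb R^3$. Taking $r$ to be a small multiple of $n^{-1/(3-u)}$ gives
$$r_n\ge cn^{-(1+u)/(3-u)},$$
and $(1+u)/(3-u)<1/2$. ∎

## 5 Discussion

A return distribution can be far easier to estimate than the reward distribution that generates it. In the Banach space setting of [1], the gain can be from a subpolynomial rate to the parametric rate, and for Gaussian-dominated rewards we have located the discount factor at which this happens. In Euclidean space, the parametric rate at all discount factors is decided by the masses of flats of codimension two and three.

Three questions remain. Below $\gamma_c$, Theorem 3.1 gives the exact exponent of the plug-in estimator and excludes the root-$n$ rate for every estimator, but it does not identify the minimax exponent; at $\gamma_c$ it leaves a factor $n^{o(1)}$. Theorem 4.3 is proved by compactness, so the constant in Theorem 3.2 is not explicit. Finally, our results count observations only. The plug-in law can be simulated without new data, but Example 1 shows that no table with polynomially many atoms retains its accuracy in infinite dimension, so efficient policy search will need a different representation.

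## References

[1] D. N. Lee and M. R. Kosorok. Off-policy reinforcement learning with high dimensional reward. arXiv:2408.07660, 2024.

[2] M. G. Bellemare, W. Dabney and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.

[3] L. Zhang, Y. Peng, J. Liang, W. Yang and Z. Zhang. Estimation and inference in distributional reinforcement learning. arXiv:2309.17262.

[4] M. Rowland, L. K. Wenliang, R. Munos, C. Lyle, Y. Tang and W. Dabney. Near-minimax-optimal distributional reinforcement learning with a generative model. *NeurIPS*, 2024.

[5] R. Wu, M. Uehara and W. Sun. Distributional offline policy evaluation with predictive error guarantees. *ICML*, 2023.

[6] H. Wiltzer, J. Farebrother, A. Gretton and M. Rowland. Foundations of multivariate distributional reinforcement learning. *NeurIPS*, 2024.

[7] B. Debes and T. Tuytelaars. Multivariate distributional reinforcement learning using sliced divergences. arXiv:2605.31222, 2026.

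[8] M. Mohammadi, Q. Zheng and R. Zhu. Vector-valued distributional reinforcement learning policy evaluation: a Hilbert space embedding approach. arXiv:2601.18952, 2026.

[9] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40, 1969.

[10] J. Lei. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli* 26, 2020.

[11] A. Schick and W. Wefelmeyer. Root n consistent density estimators for sums of independent random variables. *J. Nonparametr. Stat.* 16, 2004.

[12] Z. Goldfeld, K. Greenewald, J. Niles-Weed and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inform. Theory* 66, 2020.

[13] S. Yagli and P. Cuff. Exact exponent for soft covering. *IEEE Trans. Inform. Theory* 65, 2019.

[14] P. Shmerkin. On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions. *Ann. of Math.* 189, 2019.

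[15] E. Corso and P. Shmerkin. Dynamical self-similarity, $L^q$-dimensions and Furstenberg slicing in $\mathbb R^d$. arXiv:2409.04608, 2024.

[16] OpenAI. The entropy-rate dimension formula for self-similar measures on the line. Preprint, github.com/openai/math, 2026.

[17] M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. *Ann. of Math.* 175, 2012.

[18] S. Dyatlov and L. Jin. Dolgopyat's method and the fractal uncertainty principle. *Anal. PDE* 11, 2018.

[19] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.

[20] M. Chae and S. G. Walker. Wasserstein upper bounds of the total variation for smooth densities. *Statist. Probab. Lett.* 163, 2020.

[21] Y. Peres, W. Schlag and B. Solomyak. Sixty years of Bernoulli convolutions. In *Fractal Geometry and Stochastics II*, Birkhäuser, 2000.

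[22] M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.
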